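# Learning From Frequency Computations: A Short Proof of the Inclusion Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Kaufmann, Kinber, and Kummer found a finite combinatorial condition which holds exactly when every class of recursive functions learnable in the limit from $(m,n)$-computations is also learnable from $(m',n')$-computations. We give a simpler, self-contained proof of their theorem, for all values of the parameters. The separating class is built by a single rule which mentions no learning machine. It is not learnable because a learner would decide in the limit whether an r.e. set is finite. The same class yields a complete proof of their duality between learning from frequency computations and learning frequency computations.

## 1 Introduction

An $(m,n)$-computation of a function $f$ answers any $n$ distinct questions about the values of $f$ and gets at least $m$ of them right. The notion goes back to Rose [8] and Trakhtenbrot [10]. Case, Kaufmann, Kinber, and Kummer [5] asked how much a program for such a computation helps a learner which reads the values of $f$ and must converge to a program for $f$. Their main result [5, Theorem 3.4] compares any two choices of parameters by means of the admissible sets of Kinber [7] and Degtev [6]. We know of no proof other than theirs.

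The difficult half of that proof diagonalizes against an enumeration of learning machines. Three actions compete: refuting a frequency computation, refuting a conjecture, and forcing a mind change. A counter of the last two regulates the first. The recursion theorem with parameters supplies each machine with an index of the frequency computation under construction.

In Section 3 below we show that the first action suffices. For each $e$ we refute frequency computations with indices below $|W_e|$, and do nothing else. An index $j$ of an $(m,n)$-computation for a resulting function then satisfies
$$j<|W_e| \iff W_e \text{ is infinite}.$$
Both halves of the separation come from this equivalence. A learner which is given $j$ can tell in the limit how the construction ends. No learner can find such a $j$, since it would then decide in the limit whether $W_e$ is finite. We also obtain the duality theorem [5, Theorem 3.5], for which [5] sketches a second diagonalization.

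From [5] we keep the argument for the easy direction, the use of admissible blocks padded with zeros to refute one frequency computation while maintaining another, and the two modes of the successful learner. Cancelling indices is a standard device (see Blum [4]). Mixing self-describing functions with functions of finite support is familiar from the non-union theorem (see Blum and Blum [3]). Reductions from the finiteness problem have been used to prove non-learnability of languages, for example by Beros [2, Example 1.8] and Belanger et al. [1]. Our contribution is to show that such a reduction can replace the whole diagonalization against learners in [5].

## 2 Notation and Definitions

We write $\omega$ for the natural numbers and $REC$ for the total recursive functions. Fix an acceptable numbering $\varphi$, with tuples and strings coded as numbers. The domain of $\varphi_e$ is $W_e$, and $W_{e,s}$ is its finite part enumerated in $s$ steps. The cardinality $|W_e|$ may be $\infty$.

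A string $\sigma\in\omega^*$ has positions $0,\dots,|\sigma|-1$. Concatenation is written $\star$, and $f\upharpoonright s=(f(0),\dots,f(s-1))$. If $g$ is a string or a function and $x=(x_1,\dots,x_n)$ is a tuple of its positions, then $g[x]=(g(x_1),\dots,g(x_n))$. We call $x$ *increasing* if $x_1<\dots<x_n$. For tuples of equal length, $a=^d b$ says that they differ in at most $d$ places.

An *inductive inference machine* (IIM) is a total recursive function which maps a string, possibly together with an additional number, to a number. The machines defined below output $0$ on the empty string.

Besides the $s$-$m$-$n$ theorem, we use only the textbook fact that finiteness of r.e. sets is not decidable in the limit (see [9]).

**Proposition 2.1** *There is no recursive predicate $R$ such that, for every $e$, $R(e,s)$ is true for almost all $s$ if $W_e$ is finite, and false for almost all $s$ if $W_e$ is infinite.*

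**Proof:** By the recursion theorem, some $e$ would satisfy $W_e=\{s:R(e,s)\}$. This set could be neither finite nor infinite. ∎

## 3 The Inclusion Theorem for Learning from Frequency Computations

We first give the definitions needed to state the theorem. Throughout, $0\le m\le n$, $0\le m'\le n'$, and $\ell=\max(n,n')$.

**Definition 3.1** An *$(m,n)$-operator for $f$* is a total recursive $F:\omega^n\to\omega^n$ with $F(x)=^{n-m}f[x]$ for all increasing $x$. Let $S\subseteq REC$.

a.) $S\in(m,n)EX$ if there is an IIM $M$ such that $M(j,f\upharpoonright s)$ converges to an index of $f$ whenever $f\in S$ and $j$ is an index of an $(m,n)$-operator for $f$.

b.) $S\in EX(m,n)$ if there is an IIM $N$ such that, for every $f\in S$, $N(f\upharpoonright s)$ converges to an index of an $(m,n)$-operator for $f$.

We specify operators on increasing tuples only and let them output zeros elsewhere.

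**Definition 3.2** An *$n$-table* $H$ assigns a vector $H(x)\in\omega^n$ to each increasing $n$-tuple $x$ of numbers below $\ell$. A set $V\subseteq\omega^\ell$ is *$(m,n)$-admissible via $H$* if $v[x]=^{n-m}H(x)$ for all $v\in V$ and all such $x$. It is *$(m,n)$-admissible* if this holds for some $H$.

For an $n'$-table $G$, let $V_G\subseteq\omega^\ell$ be the largest set which is $(m',n')$-admissible via $G$. It is noted in [5] that finite sets suffice for comparing the two kinds of admissibility. We prove this in the form we need.

**Lemma 3.3** *From $G$ one can compute a finite set $U_G\subseteq V_G$ such that, whenever $U_G$ is $(m,n)$-admissible via a table $H$, so is $V_G$.*

**Proof:** Take $k$ larger than all entries of $G$, and let $U_G=V_G\cap\{0,\dots,k+1\}^\ell$. Suppose that $v\in V_G$ and that $v[x]$ agrees with $H(x)$ in fewer than $m$ places. Replace each entry $\ge k$ of $v$ by $k$ or $k+1$, avoiding at position $x_i$ the $i$-th entry of $H(x)$. No agreement with $G$ is lost, and no agreement with $H(x)$ is gained. So the new vector lies in $U_G$ and also violates $H$. ∎

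**Theorem 3.4** [5] *$(m,n)EX\subseteq(m',n')EX$ if and only if all $(m',n')$-admissible subsets of $\omega^\ell$ are $(m,n)$-admissible.*

**Proof:** $(\Leftarrow)$: We turn an $(m',n')$-operator $F$ for $f$ into an $(m,n)$-operator for $f$. Given an increasing $n$-tuple $x$, append $\ell-n$ larger numbers to obtain an increasing $\ell$-tuple $y$. The $n'$-table $G(z)=F(y[z])$ satisfies $f[y]\in V_G$. Search for a table $H$ via which the finite set $U_G$ is $(m,n)$-admissible; one exists by hypothesis. Output $H(0,\dots,n-1)$. By Lemma 3.3, this vector differs from $f[x]$ in at most $n-m$ places.

Hence there is a total recursive function $t$ which, for every $f$, maps indices of $(m',n')$-operators for $f$ to indices of $(m,n)$-operators for $f$. If $M$ witnesses $S\in(m,n)EX$, then $(i,\tau)\mapsto M(t(i),\tau)$ witnesses $S\in(m',n')EX$.

$(\Rightarrow)$: Suppose that some set is $(m',n')$-admissible via $G$ but not $(m,n)$-admissible. Then the same is true of $V_G$ and, by Lemma 3.3, of the finite set $V=U_G$. In particular, $V\ne\emptyset$. For a string $\sigma$ let
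$$P(\sigma)=\{\sigma\star v\star 0^\omega: v\in V\}.$$
These functions differ only on the *block* of positions $|\sigma|,\dots,|\sigma|+\ell-1$.

Say that a string $\tau$ *refutes* $j$ (within $s$ steps) if, for some increasing $n$-tuple $x$ of positions of $\tau$, the computation $\varphi_j(x)$ halts (within $s$ steps) and $\varphi_j(x)=^{n-m}\tau[x]$ fails. The two properties of $V$ give the following facts.

**(A)** *The members of $P(\sigma)$ have a common $(m',n')$-operator $F_\sigma$, computable uniformly in $\sigma$.*

Indeed, given $x$, choose an increasing $n'$-tuple $z$ below $\ell$ which contains $x_i-|\sigma|$ for every $x_i$ in the block. Let $w\in\omega^\ell$ satisfy $w[z]=G(z)$ and be zero elsewhere. Output $(\sigma\star w\star0^\omega)[x]$. Errors occur only in the block, and there are at most $n'-m'$ of them, since $w[z]=^{n'-m'}v[z]$ for all $v\in V$.

**(B)** *If $\varphi_j:\omega^n\to\omega^n$ is total, then for every $\sigma$ there is $v\in V$ such that $\sigma\star v$ refutes $j$.*

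Otherwise the values of $\varphi_j$ on the block would form a table via which $V$ is $(m,n)$-admissible.

For each $e$ we now compute strings $\sigma_0,\sigma_1,\dots$, uniformly in $e$.

*Construction:*

Initially $\sigma_0=(e)$ and no number is cancelled.

*Stage $s$:* Look for an uncancelled $j<|W_{e,s}|$ and a $v\in V$ such that $\sigma_s\star v$ refutes $j$ within $s$ steps. If there is such a pair, take the least one, cancel $j$, and let $\sigma_{s+1}=\sigma_s\star v\star0^s$. Otherwise let $\sigma_{s+1}=\sigma_s$.

*End of construction.*

*Definition of $S$:*

Let $p(e)$ be an index, computed from $e$, of the partial recursive function $\bigcup_s\sigma_s$. If there are infinitely many cancellations, this function is total and we put $S_e=\{\varphi_{p(e)}\}$. Otherwise $\sigma_s$ reaches a final value $\sigma$ and we put $S_e=P(\sigma)$. Let $S=\bigcup_eS_e\subseteq REC$.

Every $f\in S_e$ satisfies $f(0)=e$ and, for all $s$,
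$$f\upharpoonright s=g\upharpoonright s\quad\text{for some } g\in P(\sigma_s). \tag{$*$}$$
To see this, consider the first stage $r\ge s$ with a cancellation. If it exists, then $f$ extends $\sigma_s\star v\star0^r$ for some $v\in V$. If not, then $f\in P(\sigma_s)$.

*Claim 1:* From $e$ one can compute an index $a(e)$ of an $(m',n')$-operator for all $f\in S_e$.

*Proof:* On input $x$, take the least $s$ above all entries of $x$ and output $F_{\sigma_s}(x)$. This works by $(*)$ and (A). □

*Claim 2:* Let $j$ be an index of an $(m,n)$-operator for some $f\in S_e$. The following are equivalent: (i) $j<|W_e|$; (ii) there are infinitely many cancellations; (iii) $W_e$ is infinite.

*Proof:* Assume (i). No initial segment of $f$ refutes $j$, so $j$ is never cancelled. If $\sigma_s$ had a final value, then by (B) some pair $(j,v)$ would qualify at all large stages and cause a further cancellation. Thus (ii) holds. Next, (ii) implies (iii), since the cancelled numbers are distinct and less than $|W_e|$. Clearly (iii) implies (i). □

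*Claim 3:* $S\in(m,n)EX$.

*Proof:* On input $(j,f\upharpoonright s)$ with $s\geq1$, let $e=f(0)$. If $j<|W_{e,s}|$, output $p(e)$. Otherwise delete the trailing zeros of $f\upharpoonright s$, obtaining $\rho$, and output an index of $\rho\star0^\omega$ computed from $\rho$.

Let $j$ be an index of an $(m,n)$-operator for $f\in S_e$, and apply Claim 2. If $j<|W_e|$, then $f=\varphi_{p(e)}$ and the machine converges to $p(e)$. Otherwise $f$ has finite support and the second rule is always used, so the machine again converges to an index of $f$. □

*Claim 4:* $S\notin EX(m,n)$.

*Proof:* Suppose that $N$ witnesses $S\in EX(m,n)$. Using the strings $\sigma_s$ constructed for $e$, define
$$c(e,s)=\min\{N(g\upharpoonright s): g\in P(\sigma_s)\}.$$
This function is total recursive, because $V$ is finite and nonempty.

If $W_e$ is infinite, fix $f\in S_e$. By $(*)$ we have $c(e,s)\le N(f\upharpoonright s)$, and the right side converges. Hence $c(e,s)<|W_{e,s}|$ for almost all $s$.

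If $W_e$ is finite, there are only finitely many cancellations, so $P(\sigma_s)$ is eventually the finite set $S_e$. On each $g\in S_e$, the machine $N$ converges to an index of an $(m,n)$-operator for $g$. By Claim 2 this index is at least $|W_e|$. Hence $c(e,s)\ge|W_{e,s}|$ for almost all $s$.

So the predicate $c(e,s)\ge|W_{e,s}|$ contradicts Proposition 2.1. □

Finally, suppose that $M$ witnesses $S\in(m',n')EX$. By Claim 1, $M(a(f(0)),f\upharpoonright s)$ converges to an index of $f$ for every $f\in S$. From an index of $f$ we can compute an index of $x\mapsto f[x]$, which is an $(m,n)$-operator for $f$. This contradicts Claim 4. Together with Claim 3 we get $S\in(m,n)EX-(m',n')EX$. ∎

The duality theorem needs no further construction.

**Theorem 3.5** [5] *$EX(m',n')\subseteq EX(m,n)$ if and only if $(m,n)EX\subseteq(m',n')EX$.*

**Proof:** If the second inclusion holds, then so does the admissibility condition of Theorem 3.4, and the translation $t$ exists. Applying $t$ to the conjectures of a learner gives the first inclusion. If the second inclusion fails, then the condition fails, and the class $S$ above belongs to $EX(m',n')$ via the conjecture $a(f(0))$. By Claim 4 it does not belong to $EX(m,n)$. ∎

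## 4 Conclusion and Future Work

One cancellation construction proves both the inclusion theorem and the duality theorem of [5]. Admissibility enters the separation only through (A) and (B). It would be interesting to find analogues of these two facts for other kinds of additional information, such as the verboseness operators mentioned in [5]. One may also ask whether the lower bounds of [5] for teams and probabilistic machines, which we have not treated, follow from similar reductions.

## References

[1] D. Belanger, Z. Gao, S. Jain, W. Li, F. Stephan. Learnability and positive equivalence relations. arXiv:2012.01466, 2020.

[2] A. A. Beros. Learning theory in the arithmetic hierarchy. arXiv:1302.7069, 2013.

[3] L. Blum, M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] M. Blum. A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, 14:322–336, 1967.

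[5] J. Case, S. Kaufmann, E. Kinber, M. Kummer. Learning recursive functions from approximations. *Journal of Computer and System Sciences*, 55:183–196, 1997.

[6] A. N. Degtev. On $(m,n)$-computable sets. In *Algebraic Systems* (edited by D. I. Moldavanskij), Ivanova Gos. Univ., pp. 88–99, 1981. (in Russian)

[7] E. Kinber. *Frequency-computable functions and frequency-enumerable sets.* Candidate Dissertation, Riga, 1975. (in Russian)

[8] G. F. Rose. An extended notion of computability. In *Abstr. Intern. Congr. for Logic, Meth., and Phil. of Science*, Stanford, California, 1960.

[9] R. I. Soare. *Recursively enumerable sets and degrees.* Springer-Verlag, Berlin, 1987.

[10] B. A. Trakhtenbrot. On frequency computation of functions. *Algebra i Logika*, 2:25–32, 1963. (in Russian)
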